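\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\e}{\epsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\Y}{\mathcal Y}
\newcommand{\I}{\mathbb I}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\title{Geometric ergodicity of multiplicative random walk Metropolis--Hastings without a drift condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article we give a short proof of Dutta's theorem that the random dive Metropolis--Hastings (RDMH) chain on the real line is geometrically ergodic. The RDMH kernel dominates a multiple of an explicit kernel which at least halves the $L^2$ norm of every centred function. The triangle inequality then gives a spectral gap, and an induction gives a geometric rate from every nonzero starting point. No convergence theorem for Markov chains is used. The moment condition on the proposal is not needed, and the two tails of the target may decay at different rates. The same argument covers multivariate $t$ targets in any dimension.
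\end{abstract}

\noindent\textbf{Key words:} Geometric ergodicity; Multiplicative random walk; Spectral gap; Thick-tailed density.

\smallskip
\noindent\textbf{AMS classification number} \emph{Primary}: 60J05. \emph{Secondary}: 65C05, 65C40.

\section{Introduction}

Suppose a Markov kernel $K$ is used to draw an approximate sample from a probability density $\pi$. We write $\pi$ also for the corresponding measure. The chain is \emph{geometrically ergodic} if
\[
\sup_A|K^n(x,A)-\pi(A)|\le M(x)\rho^n,\qquad n\ge 0,
\]
with $\rho<1$ and $M$ finite $\pi$-almost everywhere. Additive random walk Metropolis--Hastings (MH) can have this property only if $\pi$ has an exponential moment \citep{jarner2003}. \citet{dutta2012} introduced the random dive MH (RDMH) algorithm, which multiplies or divides the state by a random number. His main result, Theorem~3 of that article, is that RDMH is geometrically ergodic for a class of targets which includes polynomial tails.

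Dutta's proof verifies a drift condition and then applies Theorem~15.0.1 of \citet{meyn1993}. The simplest earlier argument known to us is that of \citet[Proposition~3.4]{kamatani2017}. It is written for a different sampler, but it transfers to RDMH and shortens the verification considerably. It rests on the same drift theorem, for which \citet{hairer2011} give a short proof; see also \citet{taghvaei2022}.

Here we dispense with both the drift condition and the drift theorem. The model is Doeblin's classical argument, which splits off from $K$ a multiple of a kernel that forgets its starting point \citep[Chapter~16]{meyn1993}. In $L^2(\pi)$ it is enough to split off a multiple of a kernel that halves centred functions, and for RDMH such a kernel can be written down directly.

Several ingredients have precedents. Working with the density relative to a scale invariant measure is the device of \citet{kamatani2017}. Our tail estimate uses the change of variable familiar from the dilation proof of Hardy's inequality. Spectral gaps of additive Metropolis chains on the line have been studied directly through flows \citep{miclo2000}, conductance \citep{jarner2004} and the essential spectral radius \citep{herve2016}. The passage from a spectral gap to geometric ergodicity is known in general \citep{roberts1997}, but we prove the case that we need.

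Section~\ref{sec:rdmh} recalls the algorithm, and Section~\ref{sec:diss} compares our argument with the drift proofs. The theorem is proved in Section~\ref{sec:conv}, using only the formulas of Section~\ref{sec:rdmh}. Section~\ref{sec:appl} gives examples, and Section~\ref{sec:further} turns to higher dimensions.

\section{Random dive MH}\label{sec:rdmh}

Let $\pi$ be a positive probability density on $\R$, and let $g$ be a probability density on $\Y=(-1,1)\setminus\{0\}$. The state space is $\R^*=\R\setminus\{0\}$, and complements are taken in $\R^*$. Put
\[
\mu(dx)=\frac{dx}{|x|},\qquad f(x)=|x|\pi(x).
\]
Then $\pi(dx)=f(x)\mu(dx)$, and $\mu$ is invariant under multiplication and inversion.

From the state $x$, RDMH draws $\e\sim g$ and proposes $y=x\e$ or $y=x/\e$, each with probability $1/2$. It accepts with probability $\min\{1,f(y)/f(x)\}$. The multiplier $y/x$ has the $\mu$-density $h$ given by $h(\e)=h(1/\e)=|\e|g(\e)/2$ for $\e\in\Y$; we set $h(\pm1)=1$. The kernel is therefore
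\begin{equation}\label{eqn:K}
K(x,dy)=h(y/x)\min\Big\{1,\frac{f(y)}{f(x)}\Big\}\mu(dy)+r(x)\delta_x(dy),
\end{equation}
where $r(x)$ is the probability of rejection. Writing $Ku(x)=\int u(y)K(x,dy)$, we have
\begin{equation}\label{eqn:basic}
\pi K=\pi\qquad\text{and}\qquad K(1/f)\le 2/f .
\end{equation}
The first relation holds because $h(y/x)\min\{f(x),f(y)\}$ is symmetric in $x$ and $y$. The second holds because each term of \eqref{eqn:K} contributes at most $1/f(x)$.

\section{Dissimilarity from the drift proofs}\label{sec:diss}

A drift proof has four parts.
\begin{enumerate}
\item The chain is shown to be irreducible and aperiodic, with compact subsets of $\R^*$ small.
\item A function $V\ge1$ is constructed. Dutta joins three pieces. Kamatani's choice is $f^{-s}$, which can be scaled to be at least $1$ once $f$ is shown to be bounded.
\item The limits of $KV/V$ at zero and at infinity are computed and shown to be below $1$. Some moves raise $V$, so each dive must be weighed against its inverse.
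\item The drift theorem converts these facts into a rate of convergence.
\end{enumerate}
Kamatani's choice already makes the third part short, and it avoids the moment condition on $g$. The other parts remain.

Of the first part we keep only a lower bound on a density, Lemma~\ref{lem:L}(a). The second part disappears. For the third we use only dives which increase $f$ by a fixed factor. These are always accepted, so no limit of integrals is taken and no cancellation is needed. All other moves are controlled by \eqref{eqn:basic}. The fourth part is replaced by the two short steps in the proof of Theorem~\ref{thm:main}.

\section{Convergence Properties}\label{sec:conv}

Throughout this section $\pi$ is continuous and positive on $\R$, and
\begin{equation}\label{eqn:g}
\inf_{\delta<|\e|<1}g(\e)>0\qquad\text{for every }0<\delta<1 .
\end{equation}
Thus $h$ is bounded away from zero on compact subsets of $\R^*$. Theorem~3 of \citet{dutta2012} has these hypotheses and two more. One is his assumption (A1): for some $1<p\le\infty$ and every $\e\in\Y$, $\pi(x)/\pi(x\e)\to|\e|^p$ as $|x|\to\infty$, where $|\e|^\infty=0$. The other is that $\int|\e|^{-s_0}g(\e)\,d\e<\infty$ for some $s_0\in(0,1)$. We drop the second and weaken the first.

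\medskip
\noindent\textbf{Assumption (A1$'$).} For some $1<p<\infty$ and every $0<\e<1$,
\[
\limsup_{|x|\to\infty}\ \pi(x)/\pi(x\e)\le\e^p .
\]

\noindent If (A1) holds with $p=\infty$, then (A1$'$) holds with $p=2$.

For $0<\e\le1$, let $T_\e x=x\e$ if $|x|>1$, and $T_\e x=x/\e$ if $|x|\le1$. We first find dives that go steeply uphill.

\begin{lemma}\label{lem:up}
Assume \textup{(A1$'$)}. There are $R>1$ and a closed set $J\subset[1/R,1]$ with $\mu(J)>0$ such that $C=\{x:1/R\le|x|\le R\}$ satisfies $\pi(C)\ge8/9$ and
\begin{equation}\label{eqn:up}
f(T_\e x)\ge16f(x)\quad\text{for all }x\notin C
\end{equation}
whenever $\e\in J$.
\end{lemma}

\begin{proof}
For each integer $R\ge2$, let $J_R$ be the set of $\e\in[1/R,1]$ satisfying \eqref{eqn:up}. These sets increase with $R$, and they are closed because $f$ is continuous. For fixed $0<\e<1$,
\[
\limsup_{|x|\to\infty}\frac{f(x)}{f(x\e)}\le\e^{p-1},\qquad
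\lim_{x\to0}\frac{f(x)}{f(x/\e)}=\e .
\]
So $\bigcup_R J_R$ contains all sufficiently small $\e>0$. Hence for large $R$ we have $\mu(J_R)>0$, as well as $\pi(C)\ge8/9$.
\end{proof}

Define a Markov kernel $L$ as follows. From $x\in C$, draw from $\pi$ conditioned on $C$. From $x\notin C$, move to $T_\e x$, where $\e$ has law $\mu(\,\cdot\cap J)/\mu(J)$. Let $\|\cdot\|$ be the norm of $L^2(\pi)$, and call a bounded measurable function $u$ \emph{centred} if $\int u\,d\pi=0$.

\begin{lemma}\label{lem:L}
The kernel $L$ has the following properties.
\begin{itemize}
\item[\textup{(a)}] There is $c\in(0,1)$ such that $cL(x,\cdot)\le K(x,\cdot)$ and $cL(x,\cdot)\le\pi(\cdot)/f(x)$ for all $x$.
\item[\textup{(b)}] $\|Lu\|\le\frac12\|u\|$ for every centred $u$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The $\mu$-density of $L(x,\cdot)$ is
\[
\frac{f(y)\I(y\in C)}{\pi(C)},\qquad \frac{\I(y/x\in J)}{\mu(J)}\qquad\text{or}\qquad\frac{\I(x/y\in J)}{\mu(J)},
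\]
according as $x\in C$, $|x|>R$ or $|x|<1/R$. It is bounded in $(x,y)$. Where it is nonzero, $R^{-2}\le|y/x|\le R^2$ and $f(y)/f(x)\ge\min_Cf/\max_Cf>0$; for $x\notin C$ this uses \eqref{eqn:up}. On that set, therefore, the density in \eqref{eqn:K} and the density $f(y)/f(x)$ of $\pi(\cdot)/f(x)$ are both bounded away from zero. Any small enough $c$ will do.

(b) On $C$ we have $Lu=-\pi(C)^{-1}\int_{C^c}u\,d\pi$, because $u$ is centred. By Cauchy--Schwarz,
\[
\int_C(Lu)^2\,d\pi\le\frac{\pi(C^c)}{\pi(C)}\|u\|^2\le\frac18\|u\|^2 .
\]
On each of the two sets $\{|x|>R\}$ and $\{|x|<1/R\}$, the map $T_\e$ is multiplication by a constant. So for $\e\in J$, \eqref{eqn:up} and the invariance of $\mu$ give
\begin{equation}\label{eqn:tail}
\int_{C^c}u(T_\e x)^2f(x)\,\mu(dx)\le\frac1{16}\int_{C^c}(u^2f)(T_\e x)\,\mu(dx)\le\frac2{16}\|u\|^2 .
\end{equation}
Averaging over $\e\in J$ and using Jensen's inequality, we get $\int_{C^c}(Lu)^2\,d\pi\le\frac18\|u\|^2$. Add the two bounds.
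\end{proof}

We can now prove the main result, which contains Dutta's theorem.

\begin{theorem}\label{thm:main}
Let $\pi$ be continuous and positive on $\R$, and assume \eqref{eqn:g} and \textup{(A1$'$)}. Then the RDMH chain is geometrically ergodic. More precisely, there are $B<\infty$ and $\rho<1$ such that for every $x\in\R^*$ and $n\ge0$,
\begin{equation}\label{eqn:main}
\sup_A|K^n(x,A)-\pi(A)|\le B\Big(1+\frac1{f(x)}\Big)\rho^n .
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:L}(a), $K=cL+S$, where $S$ is a kernel with $0\le S\le K$ and total mass $1-c$.

\underline{\emph{Step I}:} \emph{Convergence in $L^2(\pi)$.} Let $u$ be centred. Cauchy--Schwarz gives $(Su)^2\le(1-c)K(u^2)$. Since $\pi K=\pi$, it follows that $\|Su\|\le\sqrt{1-c}\,\|u\|$. By Lemma~\ref{lem:L}(b) and the triangle inequality,
\begin{equation}\label{eqn:gap}
\|Ku\|\le\gamma\|u\|,\qquad\text{where}\quad\gamma=\frac c2+\sqrt{1-c}<1 .
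\end{equation}

\underline{\emph{Step II}:} \emph{Convergence from a point.} Fix a Borel set $A$ and put $u_n=K^n(\cdot,A)-\pi(A)$. These functions are centred, $|u_n|\le1$ and $u_{n+1}=Ku_n$. Hence $\int|u_n|\,d\pi\le\|u_n\|\le\gamma^n$ by \eqref{eqn:gap}, and Lemma~\ref{lem:L}(a) gives
\[
|u_{n+1}|\le S|u_n|+cL|u_n|\le S|u_n|+\gamma^n/f .
\]
Now $S1=1-c$, and $S(1/f)\le2/f$ by \eqref{eqn:basic}. So by induction on $m$,
\[
|u_{j+m}|\le(1-c)^m+(2^m-1)\gamma^j/f,\qquad j,m\ge0 .
\]
Choose a positive integer $N$ with $2\gamma^{N-1}\le1-c$. Taking $m=\lfloor n/N\rfloor$ and $j=n-m\ge(N-1)m$, we obtain $|u_n|\le(1+1/f)(1-c)^{\lfloor n/N\rfloor}$. This gives \eqref{eqn:main} with $B=1/(1-c)$ and $\rho=(1-c)^{1/N}$.
\end{proof}

\noindent\textbf{Remark:} Irreducibility and aperiodicity need no separate proof, since \eqref{eqn:main} shows that $K^n(x,A)\to\pi(A)$ for every $x\in\R^*$ and every Borel set $A$.

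\section{Application}\label{sec:appl}

Assumption (A1$'$) never compares one tail of $\pi$ with the other, and $g$ is restricted only by \eqref{eqn:g}. Theorem~\ref{thm:main} therefore covers the following cases, in each of which $\pi$ is continuous and positive.

\paragraph{Example 1.} Let $\pi(x)\sim c_\pm|x|^{-p_\pm}$ as $x\to\pm\infty$, with $c_\pm>0$ and $p_\pm>1$. Then (A1$'$) holds with $p=\min\{p_+,p_-\}$. Assumption (A1) would require $p_+=p_-$ and $c_+=c_-$.

\paragraph{Example 2.} Let $\pi$ be log-concave in the tails, in the sense that for some $\alpha>0$ the function $e^{\alpha|x|}\pi(x)$ is eventually nonincreasing in $|x|$ on each half-line. For $0<\e<1$ and large $|x|$ we have $\pi(x)/\pi(x\e)\le e^{-\alpha(1-\e)|x|}$, so (A1$'$) holds. This includes unbalanced densities such as $\exp(x-e^x)$, which \citet{dutta2012} treats separately in his Theorem~4.

\paragraph{Example 3.} The proposal $g(\e)=1/\{2|\e|(1-\log|\e|)^2\}$ has no finite moment of negative order. It satisfies \eqref{eqn:g}, so it may be used with any target satisfying (A1$'$).

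\section{Further works}\label{sec:further}

\citet{dutta2012} closes by asking about geometric ergodicity on $\R^k$, especially for thick-tailed targets. \citet{dey2016} treat mixtures of additive and multiplicative moves for super-exponential targets. Our argument gives an answer for polynomial tails.

The state space is now $(\R^*)^k$, with coordinatewise operations, and $g$ is a density on $\Y^k$. After $\e\sim g$ is drawn, each $x_i$ is multiplied or divided by $\e_i$ according to an independent fair coin. The proposal $y$ is accepted with probability $\min\{1,f(y)/f(x)\}$, where $f(x)=|x_1\cdots x_k|\pi(x)$. Formulas \eqref{eqn:K} and \eqref{eqn:basic} hold with
\[
\mu(dx)=\frac{dx}{|x_1\cdots x_k|},\qquad h(\e_1^{\pm1},\dots,\e_k^{\pm1})=2^{-k}|\e_1\cdots\e_k|\,g(\e),
\]
and $h=1$ on the remaining null set. Write $\langle x\rangle=\max\{1,|x_1|,\dots,|x_k|\}$.

\begin{theorem}\label{thm:highd}
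Let $\pi$ be a continuous probability density on $\R^k$ with $a\le\langle x\rangle^p\pi(x)\le b$ for all $x$, where $0<a\le b<\infty$ and $p>k$. Suppose that $g$ is bounded away from zero on $\{\e\in\Y^k:\min_i|\e_i|>\delta\}$ for every $0<\delta<1$. Then \eqref{eqn:main} holds on $(\R^*)^k$ for some $B<\infty$ and $\rho<1$.
\end{theorem}

\begin{proof}
The proof of Theorem~\ref{thm:main} uses only \eqref{eqn:basic} and Lemma~\ref{lem:L}, so it suffices to construct $L$. Choose $t\in(0,1)$ with
\[
2^{-k}(a/b)\min\{t^{k-p},t^{-1}\}\ge8(k+1).
\]
Then choose $R\ge1/t$ so that $C=\{x:1/R\le|x_i|\le R\text{ for all }i\}$ has $\pi(C)\ge8/9$. Partition $C^c$ into $D_0=\{\langle x\rangle>R\}$ and $D_1,\dots,D_k$, where a point outside $D_0$ lies in $D_i$ if $i$ is the first index with $|x_i|<1/R$.

Let $w\in J=[1/2,1]^k$. On $D_0$ put $T_wx=twx$. Then $\langle T_wx\rangle\le t\langle x\rangle$, and $|x_1\cdots x_k|$ is multiplied by at least $(t/2)^k$. On $D_i$ with $i\ge1$, let $T_wx$ be $wx$ with its $i$th coordinate divided by $t$. Then $\langle T_wx\rangle\le\langle x\rangle$, and $|x_1\cdots x_k|$ is multiplied by at least $2^{-k}/t$. In both cases $f(T_wx)\ge8(k+1)f(x)$.

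Define $L$ as before from $C$, $J$ and $T_w$. Its $\mu$-density is bounded. Where that density is nonzero, $y/x$ lies in a fixed compact subset of $(\R^*)^k$ and $f(y)/f(x)$ is bounded away from zero. This gives Lemma~\ref{lem:L}(a). On each of the $k+1$ sets $D_i$, the map $T_w$ is multiplication by a fixed vector. So the proof of Lemma~\ref{lem:L}(b) applies, with $16$ and $2$ in \eqref{eqn:tail} replaced by $8(k+1)$ and $k+1$.
\end{proof}

Theorem~\ref{thm:highd} covers every nondegenerate multivariate $t$ density. Lighter tails in higher dimensions, and sharp values of $\rho$, are not addressed here.

\begin{thebibliography}{99}

\bibitem[Dey and Bhattacharya(2016)]{dey2016}
Dey, K.~K. and Bhattacharya, S. (2016). On geometric ergodicity of additive and multiplicative transformation based Markov chain Monte Carlo in high dimensions. \emph{Braz. J. Probab. Stat.} \textbf{30}. arXiv:1312.0915.

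\bibitem[Dutta(2012)]{dutta2012}
Dutta, S. (2012). Multiplicative random walk Metropolis-Hastings on the real line. \emph{Sankhy\=a B} \textbf{74}, 315--342. Numbering as in arXiv:1008.5227.

\bibitem[Hairer and Mattingly(2011)]{hairer2011}
Hairer, M. and Mattingly, J.~C. (2011). Yet another look at Harris' ergodic theorem for Markov chains. In \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}, 109--117. Springer.

\bibitem[Herv\'e and Ledoux(2016)]{herve2016}
Herv\'e, L. and Ledoux, J. (2016). A computable bound of the essential spectral radius of finite range Metropolis--Hastings kernels. arXiv:1611.07809.

\bibitem[Jarner and Tweedie(2003)]{jarner2003}
Jarner, S.~F. and Tweedie, R.~L. (2003). Necessary conditions for geometric and polynomial ergodicity of random-walk-type Markov chains. \emph{Bernoulli} \textbf{9}, 559--578.

\bibitem[Jarner and Yuen(2004)]{jarner2004}
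Jarner, S.~F. and Yuen, W.~K. (2004). Conductance bounds on the $L^2$ convergence rate of Metropolis algorithms on unbounded state spaces. \emph{Adv. Appl. Probab.} \textbf{36}, 243--266.

\bibitem[Kamatani(2017)]{kamatani2017}
Kamatani, K. (2017). Ergodicity of Markov chain Monte Carlo with reversible proposal. \emph{J. Appl. Probab.} \textbf{54}, 638--654. Numbering as in arXiv:1602.02889.

\bibitem[Meyn and Tweedie(1993)]{meyn1993}
Meyn, S.~P. and Tweedie, R.~L. (1993). \emph{Markov Chains and Stochastic Stability}. Springer, London.

\bibitem[Miclo and Roberto(2000)]{miclo2000}
Miclo, L. and Roberto, C. (2000). Trous spectraux pour certains algorithmes de Metropolis sur $\R$. \emph{S\'eminaire de Probabilit\'es} \textbf{34}, 336--352.

\bibitem[Roberts and Rosenthal(1997)]{roberts1997}
Roberts, G.~O. and Rosenthal, J.~S. (1997). Geometric ergodicity and hybrid Markov chains. \emph{Electron. Commun. Probab.} \textbf{2}, 13--25.

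\bibitem[Taghvaei and Mehta(2022)]{taghvaei2022}
Taghvaei, A. and Mehta, P.~G. (2022). On the Lyapunov Foster criterion and Poincar\'e inequality for reversible Markov chains. \emph{IEEE Trans. Automat. Control} \textbf{67}. arXiv:2005.08145.

\end{thebibliography}

\end{document}
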